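\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GS}{\mathcal{GS}_{\mathbb{Z}_p}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{Hardness of Laplacian Systems with\\ Random Weights over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao, Huang, Peng and Wang proved that Laplacian systems over $\Z_p$
are as hard as general sparse linear systems. They also pointed out that
algebraic graph algorithms use random coefficients, and that such systems
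might be easier. We give unconditional worst-case to average-case reductions
in this setting: the graph is arbitrary, and its edge weights are independent
random variables.

Over $\Z_3$, every system of size $N$ reduces to Laplacian systems with
$O(N\log^3N)$ edges whose weights are uniformly random non-zero field elements.
The same holds for every fixed odd prime and every fixed weight distribution
on two values, including random signs and random edge deletions. Over large
prime fields, we obtain hardness for identically distributed weights within
statistical distance $\delta$ of uniform, for every
$100p^{-1/4}\le\delta\le1/2$, with overhead $\Otil(\delta^{-4})$. Hardness also
survives resampling each weight with probability $1-\delta$, for odd $p$ and
$\delta\ge100p^{-1/3}$, with overhead $\Otil(\delta^{-3})$.

The reductions use gadgets that impose a constraint when their interior
happens to be singular. A product with the surface code corrects the
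constraints that come out wrong. Exactly uniform weights for $p\ge5$ remain
open, and we prove that they admit no error-free gadget of this kind.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Graph Laplacians over the reals can be solved approximately in nearly linear
time \cite{ST04}. Over a finite field, the standard bound for a sparse system
of size $N$ is Wiedemann's $\Otil(N^2)$ \cite{Wie86}, whether or not the matrix
is a Laplacian. Chen, Gao, Huang, Peng and Wang \cite{CGHPW} explained this by
reducing general systems over $\Z_p$ to Laplacian systems with polylogarithmic
overhead, even when all weights are one.

Their hard instances need every weight to be exactly right. In algebraic graph
algorithms, however, the input is only a graph, and the algorithm fills in the
coefficients at random. Chen et al.\ observed that a worst-case reduction need
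not apply to such systems, and raised the possibility that they are easier.
The question is then whether one can solve, in subquadratic time and for every
graph, \emph{most} of the Laplacian systems on that graph.

We show that this is as hard as solving all sparse systems over $\Z_p$, for
each of the following ways of drawing independent weights:
\begin{itemize}
\item uniformly from the non-zero elements of $\Z_3$;
\item from any fixed distribution on two values, for any fixed odd prime $p$;
\item from one explicit distribution at statistical distance at most $\delta$
from uniform, when $100p^{-1/4}\le\delta\le1/2$;
\item by keeping a prescribed weight with probability $\delta$ and otherwise
resampling it uniformly, when $p$ is odd and $\delta\ge100p^{-1/3}$.
\end{itemize}
The overhead is polylogarithmic, times $\delta^{-4}$ and $\delta^{-3}$ in the
last two cases. For example, over a field of size polynomial in $N$, a solver
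gains at most polylogarithmic factors when all but a $1/\log N$ fraction of the
weights are replaced by random ones. The reduction has no control over which
weights survive.

The method of \cite{CGHPW} replaces an edge by a circuit with the same Schur
complement. This cannot work for uniform weights over $\Z_3$. The weights $w$
and $-w$ are equally likely and give opposite Schur complements, so no circuit
has a prescribed non-zero Schur complement with probability above $1/2$. We use
instead the event that the Schur complement does not exist. At the center of a
star, the Laplacian equation is
\[
(w_1+w_2+w_3)u_0-w_1u_1-w_2u_2-w_3u_3=c_0 .
\]
Usually this just determines $u_0$. If the weights sum to zero, it is a
constraint on the leaves. Three non-zero elements of $\Z_3$ sum to zero only
when they are equal, so the constraint is always on $u_1+u_2+u_3$. Many stars
on the same leaves therefore impose it with high probability.

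Two further steps turn this into a general reduction. First, when the weights
can take all non-zero values, some stars impose wrong constraints. We encode
the system so that it tolerates a constant rate of missing and wrong equations.
Second, the non-singular stars leave behind random conductances, which can make
the Laplacian system inconsistent. We show that after adding a sparse random
graph, a consistent right-hand side can be guessed with constant probability.

The results have two limits. The graph depends on the input system, so we do
not prove hardness for a fixed distribution of random graphs. Also, for $p\ge5$
we do not reach the exactly uniform distribution.

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelims}
defines the random models and the reductions, and Section~\ref{sec:results}
states the results. Section~\ref{sec:ft} gives the fault-tolerant encoding.
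Section~\ref{sec:tools} develops the gadgets and bounds the kernel of a
Laplacian with random edges. Section~\ref{sec:hardness} proves the hardness
theorems. Section~\ref{sec:uniform} treats uniform weights for $p\ge5$.

\section{Related Works}
\label{sec:related}

\paragraph{Hardness of Structured Linear Systems}
Kyng and Zhang \cite{KZ20} showed that several generalizations of real
Laplacians are complete for general linear systems. Ding, Kyng, Probst
Gutenberg and Zhang \cite{DKGZ22} did the same for Laplacians of
$2$-complexes. Both reductions pass through averaging equations $x+y=2z$, which
several of our gadgets also produce. The closest work is \cite{CGHPW}, which
proves worst-case completeness over $\Z_p$ for weighted, unit-weight and
low-degree Laplacians. It also proves hardness of singularity testing for
symbolic matrices with three occurrences per variable. There the variables
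only rescale a fixed scalar matrix, so random values can be divided out again.
Random edge weights of a Laplacian cannot be removed in this way.

\paragraph{Worst-Case to Average-Case Reductions in Linear Algebra}
Random self-reductions for matrix problems go back to Blum, Luby and Rubinfeld
\cite{BLR93}. For linear systems it is easy to randomize the right-hand side,
and we do so. Randomizing the matrix by a dense product is too slow and
destroys sparsity. For dense systems, Vaikuntanathan and Zamir \cite{VZ26}
obtain a reduction under cryptographic assumptions. Couteau, Melissaris and
Sajith \cite{CMS26} and Golovnev et al.\ \cite{GNSSS26} unconditionally turn a
solver for a small fraction of dense matrices into one for almost all of them.
Reaching the worst case is the main open problem of \cite{CMS26}. Our
reductions are unconditional, reach every input and preserve sparsity. They
concern different distributions, and do not settle the problem for uniform
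dense matrices.

\paragraph{Smoothed Analysis}
Resampling each coordinate of an adversarial input with some probability is a
standard discrete form of smoothed analysis \cite{ST03}. Bl\"aser and Manthey
\cite{BM12} developed a complexity theory for smoothed polynomial time. We know
of no earlier fine-grained smoothed hardness result for linear systems over
finite fields.

\paragraph{Fault Tolerance and Random Sparse Matrices}
Building reliable networks from unreliable parts goes back to Moore and Shannon
\cite{MS56}. Our encoding is a homological product (see \cite{BH14}) of the
input system with the planar surface code \cite{BK98}. Its analysis borrows
path counting from \cite{DKLP02}, and the deformation of logical operators
around known losses from \cite{SBD09}. Adding random sparse entries to control
a kernel follows Wiedemann \cite{Wie86}. Character sums for kernels of random
Laplacians appear in Wood's work on sandpile groups \cite{Woo17}. The symmetry
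in Section~\ref{sec:uniform} is the one behind Tutte's theorem that the number
of nowhere-zero flows depends only on the order of the group \cite{Tut54}. We
prove all the versions that we need.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Algebraic Notations}

Throughout, $p$ is a prime, $\Z_p^*=\Z_p\setminus\{0\}$, and $\zeta$ is a
primitive complex $p$-th root of unity. For a distribution $\mu$ on $\Z_p$, let
$\widehat\mu(t)=\E_{w\sim\mu}\zeta^{tw}$. We write $U$ for the uniform
distribution on $\Z_p^*$ and $[a]$ for the point mass at $a$. Field operations,
and samples from the distributions in use, take unit time. Subscripts denote
submatrices and subvectors. We often use the fact that the image of a symmetric
matrix, over any field, is the orthogonal complement of its kernel.

A system $Ax=b$ has \emph{size} $N$ if the numbers of rows, columns and
non-zero entries of $A$ are at most $N$. The matrix may be rectangular or
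singular. As in \cite{CGHPW}, $\GS$ is the class of all such systems over
$\Z_p$.

\subsection{Laplacians with Random Weights}

All graphs are simple and undirected. Given weights $w_e\in\Z_p$, the Laplacian
$L$ is the symmetric matrix defined by
\[
(Lu)_v=\sum_{e=\{v,v'\}}w_e(u_v-u_{v'}).
\]
An edge of weight zero acts as a deleted edge.

\begin{definition}[Weight Model]
A \emph{weight model} is a set $\cD$ of distributions on $\Z_p$. A
\emph{$\cD$-network} is a graph with a member of $\cD$ assigned to each edge.
Its weights are drawn independently from these distributions. Its \emph{size}
is its number of vertices plus its number of edges.
\end{definition}

When $\cD=\{\mu\}$, a network is just a graph, and the weights are identically
distributed.

\begin{definition}[Spread]
A model has \emph{spread} $\beta\in(0,1]$ if some mixture $\nu$ of its members
satisfies $\operatorname{Re}\widehat\nu(t)\le1-\beta$ for all $t\ne0$.
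\end{definition}

\begin{definition}[Gadget]
\label{def:gadget}
A \emph{gadget} is a $\cD$-network $H$ with an ordered set $T$ of $k\ge3$
pairwise non-adjacent terminals and a vector $\lambda\in(\Z_p^*)^k$. Let $I$ be
the set of its other vertices, called \emph{interior}. Given the weights, its
\emph{constraint space} is
\[
C=\{L_{T,I}\,y: L_{I,I}\,y=0\}\subseteq\Z_p^k .
\]
The gadget is \emph{idle} if $C=\{0\}$, \emph{active} if $C$ is the span of
$\lambda$, and \emph{faulty} otherwise. We write $|H|$ for its size.
\end{definition}

\subsection{Reduction to a Weight Model}

\begin{definition}[Average-Case Solver]
An \emph{$(m,\alpha)$-solver} for $\cD$ receives a $\cD$-network, its sampled
weights, and $c=Lr$ for a uniformly random vector $r$. For every network of
size at most $m$, it returns some $u$ with $Lu=c$ with probability at least
$\alpha$. The probability is over the weights, $r$, and the solver's coins.
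\end{definition}

\begin{definition}[Reducibility with Overhead $R$]
\label{def:reduction}
We write $\GS\le_R\cD$ if there is a randomized algorithm as follows. It
receives a system $Ax=b$ of size $N$, a number $\alpha\in(0,1]$, and access to
an $(m,\alpha)$-solver for $\cD$, where $m=\Otil(RN)$. It makes
$O(\alpha^{-2})$ calls and uses $\Otil(\alpha^{-2}RN)$ additional time. If the
system is solvable, it outputs a solution with probability at least $0.99$. It
never outputs a non-solution. Here $\Otil$ hides powers of $\log(NRp/\alpha)$.
\end{definition}

Such a reduction also decides solvability. Suppose that $R$, $\log p$ and
$1/\alpha$ are $N^{o(1)}$. Then a solver running in time $m^{\tau}$, with
$\tau\ge1$, gives a worst-case algorithm running in time $N^{\tau+o(1)}$.
Conversely, a worst-case algorithm is a solver for every model.

\section{Our Results}
\label{sec:results}

\paragraph{Hardness for Two-Valued and Uniform Weights.}
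The first theorem covers the Laplacian of a graph with random signs, and the
unit-weight Laplacian of a random subgraph at any constant rate. For $p=3$ it
covers the uniform distribution on all Laplacians with a given underlying graph.

\begin{restatable}[Two-valued weights]{theorem}{thmTwo}
\label{thm:two}
Fix an odd prime $p$ and a distribution $\mu$ on $\Z_p$ whose support has
exactly two elements. Then $\GS\le_{O(1)}\{\mu\}$, with $m=O(N\log^3N)$ for
constant $\alpha$. The constants depend on $p$ and $\mu$. In particular, this
holds for $p=3$ and $\mu=U$. Moreover, there is $\varepsilon=\varepsilon(p,\mu)>0$
such that the same holds for every distribution within statistical distance
$\varepsilon$ of $\mu$.
\end{restatable}

\paragraph{Hardness for Almost Uniform Weights.}
As $p$ grows, there are hard distributions that approach the uniform one.

\begin{restatable}[Almost uniform weights]{theorem}{thmAlmost}
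\label{thm:almost}
Let $100p^{-1/4}\le\delta\le1/2$, and let
\[
\mu_\delta=(1-\delta)U+\tfrac{\delta}{2}[1]+\tfrac{\delta}{2}[-4].
\]
Then $\GS\le_{\delta^{-4}}\{\mu_\delta\}$.
\end{restatable}

\paragraph{Smoothed Hardness.}
Next, an adversary chooses the weights and they are then perturbed. In the
first model each weight is resampled with probability $1-\delta$. In the second
every weight receives additive noise.

\begin{restatable}[Smoothed weights]{theorem}{thmSmooth}
\label{thm:smooth}
Let $p$ be an odd prime.
\begin{enumerate}
\item Let $\cD=\{\delta[a]+(1-\delta)U:a\in\Z_p^*\}$, where
$10^6/(10^6+p-1)\le\delta^3\le1$. Then $\GS\le_{\delta^{-3}}\cD$.
\item Let $\cD$ consist of the uniform distributions on $\{a,\dots,a+K-1\}$ for
$a\in\Z_p$, where $1\le K\le p/3$. Then $\GS\le_{K^3}\cD$.
\end{enumerate}
\end{restatable}

The first part allows a positive constant resampling rate for every odd prime,
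and it allows every $\delta\in[100p^{-1/3},1]$. The parameter $\delta$ may be
polynomially small. For example, take $\delta=N^{-0.3}$ and $p\ge10^6N$. A
nearly linear solver for this model would solve all systems of size $N$ in time
$\Otil(N^{1.9})$.

\paragraph{A General Criterion.}
All three theorems follow from a condition on a single gadget. The gadget may
be idle almost always. What matters is that it is active much more often than
it is faulty.

\begin{restatable}[Gadget criterion]{theorem}{thmMain}
\label{thm:main}
Let $\cD$ be a weight model over $\Z_p$ with spread $\beta$. Suppose we are
given a gadget $H$ for $\cD$, with $k$ terminals, and $\gamma>0$ such that
\[
\Pr[H\text{ is active}]\ge\gamma,
\qquad
\Pr[H\text{ is faulty}]\le\frac{\gamma}{10^5k^2}.
\]
Then $\GS\le_R\cD$ for $R=|H|^5/(\gamma\beta^2)$.
\end{restatable}

\paragraph{Fault-Tolerant Linear Systems.}
The encoding behind Theorem~\ref{thm:main} applies to general sparse matrices
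as well, and it tolerates adversarial values at random positions.

\begin{restatable}[Corrupted coefficients]{theorem}{thmCorrupt}
\label{thm:corrupt}
For every prime $p$ and every system $Ax=b$ of size $N$, one can compute in
time $\Otil(N)$ a matrix $B$ with the following property. Mark each non-zero
entry of $B$ independently with probability at most $1/2500$, and obtain $B'$
by changing the marked entries arbitrarily. With probability at least $1-1/N$
over the marks, one can compute from $B'$ and the input, in time $\Otil(N)$, a
vector $\rho$ such that $B'y=\rho$ is solvable if and only if $Ax=b$ is. Every
solution $y$ then yields a solution $x$ in time $\Otil(N)$.
\end{restatable}

\paragraph{Uniform Weights for $p\ge5$.}
The gadget for uniform weights over $\Z_3$ is never faulty. There is no such
gadget over a larger prime field.

\begin{restatable}[No error-free gadget]{theorem}{thmBarrier}
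\label{thm:barrier}
Let $p\ge5$, and let $\mu$ give the same probability to all elements of
$\Z_p^*$. A gadget for $\{\mu\}$ that is active with positive probability is
also faulty with positive probability.
\end{restatable}

This does not exclude a gadget with a small positive fault probability, or a
reduction of another kind.

\section{Fault-Tolerant Linear Systems Over $\Z_p$}
\label{sec:ft}

\subsection{Normal Form}

Call a matrix \emph{reduced} if its entries are $0$ or $\pm1$ and every row and
column has at most three non-zero entries. The following step is standard.

\begin{lemma}
\label{lem:normal}
A system of size $N$ can be converted in time $O(N\log p)$ into a system of
size $O(N\log p)$ with a reduced matrix, whose solution set projects onto the
original solution set.
\end{lemma}

\begin{proof}
Compute each product $A_{ij}x_j$ by doubling and adding, and then add up each
row. Perform a doubling as a copy followed by an addition. Introduce one
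variable and one equation for each copy and each addition, and equate the sum
of row $i$ to $b_i$. Finally, give each occurrence of a variable its own copy,
and join these copies by a path of equalities.
\end{proof}

\subsection{The Encoding}

A faulty equation can do harm in two ways. It may fail to impose the intended
condition, and it may impose an unintended one. The next lemma handles both.
Decoding does not use the faulty equations, and there is a solution that is
zero on all their variables.

\begin{lemma}
\label{lem:ft}
Let $A$ be reduced, with $M$ rows and columns in total, and let $\ell\ge2$. In
time $O(M\ell^2)$ one can construct linear forms $(\Phi_q)_{q\in Q}$, each on
between one and five variables and with coefficients $\pm1$. Certain subsets of
$Q$ are called \emph{benign}, and the following hold.
\begin{enumerate}
\item\label{itm:prob}
Subsets of benign sets are benign. If each $q$ joins $F$ independently with
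probability at most $1/500$, then $F$ is benign except with probability
$M(2\ell+1)^22^{-\ell}$.
\item\label{itm:compute}
Given $F$ and $b$, one can test whether $F$ is benign. If it is, one can
compute a vector $\rho\in\Z_p^Q$ that vanishes on $F$, and evaluate a map
$\Dec$, with the two properties below. Each task takes time $O(M\ell^2)$.
\item\label{itm:complete}
If $Ax=b$ is solvable, then some assignment satisfies $\Phi_q=\rho_q$ for all
$q$ and is zero on every variable of every $\Phi_q$ with $q\in F$.
\item\label{itm:sound}
If an assignment satisfies $\Phi_q=\rho_q$ for all $q\notin F$, then $\Dec$
maps it to a solution of $Ax=b$.
\end{enumerate}
\end{lemma}

We first describe the lattice. Among the cells $(s,t)\in\{0,\dots,2\ell\}^2$ we
distinguish:
\begin{itemize}
\item \emph{points}, with $s$ even and $t$ odd, which are \emph{inner} if
$0<s<2\ell$;
\item \emph{faces}, with $s$ odd and $t$ even, which are \emph{inner} if
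$0<t<2\ell$;
\item \emph{links}, with $s,t$ both odd, or with $s,t$ both even and
$0<s,t<2\ell$.
\end{itemize}
For $\Z_p$-valued functions $f$ on points and $h$ on faces, define functions on
links by
\begin{align*}
(df)(s,t)&=
\begin{cases}
f(s+1,t)-f(s-1,t),& s,t\text{ odd},\\
f(s,t+1)-f(s,t-1),& s,t\text{ even},
\end{cases}\\
(d^*h)(s,t)&=
\begin{cases}
h(s,t+1)-h(s,t-1),& s,t\text{ odd},\\
h(s-1,t)-h(s+1,t),& s,t\text{ even}.
\end{cases}
\end{align*}
The inner product $\langle\cdot,\cdot\rangle$ is taken over links.

\begin{lemma}
\label{lem:crossing}
Suppose that $f=0$ for $s=0$ and $f=a$ for $s=2\ell$, and that $h=0$ for $t=0$
and $h=a'$ for $t=2\ell$. Then $\langle df,d^*h\rangle=aa'$.
\end{lemma}

\begin{proof}
At an inner point $(s,t)$, write $h_{\pm\pm}=h(s\pm1,t\pm1)$. The coefficient of
$f(s,t)$ in the inner product is
\[
(h_{-+}-h_{--})-(h_{++}-h_{+-})+(h_{--}-h_{+-})-(h_{-+}-h_{++})=0.
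\]
If $t=1$ or $t=2\ell-1$, one of the four links is missing. Its bracket is zero
by the boundary condition on $h$, so the formula still applies. The points with
$s=0$ contribute nothing. Those with $s=2\ell$ contribute
\[
a\sum_{t\text{ odd}}\bigl(h(2\ell-1,t+1)-h(2\ell-1,t-1)\bigr)=aa'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ft}]
We use $i$ for rows of $A$ and $j$ for columns.

\paragraph{Construction of the Forms.}
There is a variable $y_j(e)$ for each column $j$ and link $e$. There is a
variable $g_i(v)$ for each row $i$ and inner point $v$, and we extend $g_i$ by
zero to the other points. The forms are
\begin{align*}
\Phi_{i,e}&=\sum_jA_{ij}\,y_j(e)+(dg_i)(e)
&&\text{for each row $i$ and link $e$},\\
\Phi_{j,\phi}&=\langle y_j,d^*1_\phi\rangle
&&\text{for each column $j$ and inner face $\phi$},
\end{align*}
where $1_\phi$ is the indicator of $\phi$. Each form has between one and five
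variables, with coefficients $\pm1$.

\paragraph{Benign Sets.}
Let $G_A$ be the bipartite graph joining row $i$ to column $j$ when
$A_{ij}\ne0$. A \emph{site} is a pair consisting of a node of $G_A$ and a cell,
so $Q$ is a set of sites. The distance between two sites is the maximum of
their distance in $G_A$ and the absolute differences of their $s$ and $t$
coordinates. Since $G_A$ has degree at most three, a ball of radius two
contains at most $10\cdot25=250$ sites.

Join two members of $F$ when their distance is at most two, and call the
connected components \emph{clusters}. The \emph{halo} of a cluster is the set
of sites within distance one of it. Distinct clusters have disjoint halos. Call
$F$ benign if no halo meets both $\{s=0\}$ and $\{s=2\ell\}$, and no halo meets
both $\{t=0\}$ and $\{t=2\ell\}$. This property passes to subsets.

If $F$ is not benign, then within some cluster one coordinate goes from at most
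$1$ to at least $2\ell-1$. That cluster contains a simple path on $\ell$ sites.
There are at most $M(2\ell+1)^2250^{\ell}$ possible paths, and each lies in $F$
with probability at most $500^{-\ell}$. This proves Item~\ref{itm:prob}.

\paragraph{Construction of $\rho$ and $\Dec$.}
Let $F$ be benign. Define $f$ on sites to be $1$ on $\{s=2\ell\}$ and on every
halo meeting this set, and $0$ elsewhere. Define $h$ in the same way from
$\{t=2\ell\}$. Then $f=0$ for $s=0$, and $h=0$ for $t=0$. Moreover,
\begin{equation}
\label{eq:constant}
\text{$f$ and $h$ are constant on the ball of radius one around each $q\in F$.}
\end{equation}
For a node $v$ of $G_A$, let $f_v$ be the restriction of $f(v,\cdot)$ to points,
and $h_v$ the restriction of $h(v,\cdot)$ to faces. Set
\[
\rho_{i,e}=b_i\,(df_i)(e),\qquad
\rho_{j,\phi}=0,\qquad
\Dec(y,g)_j=\langle y_j,d^*h_j\rangle .
\]
By \eqref{eq:constant}, $\rho$ vanishes on $F$. The halos are found by a search
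in a graph of bounded degree on $O(M\ell^2)$ sites. This proves
Item~\ref{itm:compute}.

\paragraph{Proof of Item~\ref{itm:complete}.}
Given $x$ with $Ax=b$, put
\[
y_j=x_j\,df_j,\qquad g_i=\sum_jA_{ij}x_j(f_i-f_j).
\]
The function $g_i$ vanishes for $s\in\{0,2\ell\}$, as required. Substitution
gives $\Phi_{i,e}=\sum_jA_{ij}x_j(df_i)(e)=\rho_{i,e}$.
Lemma~\ref{lem:crossing} with $a'=0$ gives $\Phi_{j,\phi}=0$. The value of each
variable of $\Phi_q$ is a linear combination of differences of $f$ between
sites within distance one of $q$. For $q\in F$, these vanish by
\eqref{eq:constant}.

\paragraph{Proof of Item~\ref{itm:sound}.}
Let $x=\Dec(y,g)$ and fix a row $i$. Suppose $A_{ij}\ne0$. By
\eqref{eq:constant} and the boundary values of $h$, the function $h_i-h_j$ is
supported on inner faces $\phi$ with $(j,\phi)\notin F$. For these faces
$\langle y_j,d^*1_\phi\rangle=0$. Hence $x_j=\langle y_j,d^*h_i\rangle$.

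Again by \eqref{eq:constant}, $d^*h_i$ is supported on links $e$ with
$(i,e)\notin F$, and for these links $\Phi_{i,e}=\rho_{i,e}$. Therefore
\[
\sum_jA_{ij}x_j
=\Bigl\langle\sum_jA_{ij}y_j,\;d^*h_i\Bigr\rangle
=b_i\langle df_i,d^*h_i\rangle-\langle dg_i,d^*h_i\rangle
=b_i,
\]
where the last step applies Lemma~\ref{lem:crossing} twice.
\end{proof}

\subsection{Corrupted Coefficients}

\thmCorrupt*

\begin{proof}
Apply Lemma~\ref{lem:normal}, and then Lemma~\ref{lem:ft} with
$\ell=O(\log(MN))$ such that $M(2\ell+1)^22^{-\ell}\le1/N$. Let the rows of $B$
be the forms. Each row contains a marked entry with probability at most
$1/500$, independently. Thus, with probability at least $1-1/N$, the set $F$ of
rows in which $B'$ differs from $B$ is benign. Compute $\rho$ from $F$ and $b$.
The assignment of Item~\ref{itm:complete} solves $B'y=\rho$, because each
changed equation reads $0=0$. Conversely, Item~\ref{itm:sound} applies to every
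solution of $B'y=\rho$.
\end{proof}

\section{Singular Gadgets and Random Edges}
\label{sec:tools}

\subsection{Gadgets as Constraints}

We will attach copies of a gadget to a larger graph along their terminals.
Interior vertices receive no other edges.

\begin{lemma}
\label{lem:gadget}
Fix the weights of a copy of a gadget and a number $a\in\Z_p$. Let
$\xi=(a/\lambda_1,0,\dots,0)\in\Z_p^k$ and $c_I=L_{I,T}\,\xi$. Terminal values
$u_T$ extend to a solution of $(Lu)_I=c_I$ if and only if $u_T-\xi\perp C$. In
particular:
\begin{enumerate}
\item an idle copy allows every $u_T$;
\item an active copy allows exactly the $u_T$ with $\lambda^\top u_T=a$;
\item if $a=0$, every copy allows $u_T=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equations are $L_{I,I}u_I=-L_{I,T}(u_T-\xi)$. They are solvable exactly
when the right side is orthogonal to $\ker L_{I,I}$. Since
$L_{T,I}=L_{I,T}^\top$, this says that $u_T-\xi\perp C$.
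\end{proof}

Let $o$ be a special \emph{ground} variable whose value is zero. A
\emph{$\lambda$-constraint} is an equation $\sum_{i=1}^k\lambda_iu_i=a$ on $k$
distinct variables, one of which may be $o$.

\begin{lemma}
\label{lem:translate}
Let $\Phi$ be a form on between one and five variables with coefficients
$\pm1$. The equation $\Phi=\rho$ can be replaced by at most $10k$
$\lambda$-constraints, using $O(k^2)$ new variables, such that:
\begin{enumerate}
\item an assignment extends to a solution of the constraints if and only if it
satisfies $\Phi=\rho$;
\item the left sides do not depend on $\rho$, and each right side is a fixed
multiple of $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{pin} a variable $u$ to a value $a$, take new variables
$v_2,\dots,v_k$ and impose
\[
\lambda_1u+\sum_{i\ge2}\lambda_iv_i=\lambda_1a,\qquad
\lambda_1o+\sum_{i\ge2}\lambda_iv_i=0 .
\]
These can be satisfied exactly when $u=a$. Pin $k-3$ new variables to zero, and
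put them in positions $4,\dots,k$ of the constraints that follow. We can then
impose $\lambda_1u_1+\lambda_2u_2+\lambda_3u_3=0$ on any three other variables.

Put $u$ in position $i$, a new variable in position $j$, and $o$ in the
remaining one of the first three positions. The new variable equals
$-(\lambda_i/\lambda_j)u$. Doing this in turn for $(i,j)=(1,2),(2,3),(3,1)$
computes $-u$ with three constraints. To add $u$ and $u'$, compute
$u_1=-(\lambda_3/\lambda_1)u$ and $u_2=-(\lambda_3/\lambda_2)u'$. One more
constraint then gives $u_3=u+u'$.

Compute $\Phi$ with at most five negations and four additions, and pin the
result to $\rho$. This uses at most $2(k-3)+15+12+2\le10k$ constraints.
\end{proof}

\subsection{Controlling the Kernel}

Lemma~\ref{lem:gadget} concerns only the equations at interior vertices. We
must also choose the right-hand side at the terminals so that the whole system
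is consistent, and we must do so without knowing a solution. A random choice
works if the kernel has a small projection onto the terminals. The next lemma
arranges this, whatever the weights of the gadgets are.

\begin{lemma}
\label{lem:kernel}
Let $L_0$ be a fixed Laplacian on a vertex set $V$. Let $o\in X\subseteq V$ and
$n=|X|$, and suppose that at least $0.95n$ vertices of $X\setminus\{o\}$ are
isolated. Let $\nu$ satisfy $\operatorname{Re}\widehat\nu(t)\le1-\beta$ for
$t\ne0$, and assume
\[
\theta:=\frac{540\ln(2np)}{\beta n}\le\frac12 .
\]
Join each pair in $X$ independently with probability $\theta$, by an edge with
an independent weight drawn from $\nu$. Let $L_1$ be the Laplacian of these
edges, and let
\[
Z=\{u_X:(L_0+L_1)u=0,\ u_o=0\}.
\]
Then $\E|Z|\le5$.
\end{lemma}

\begin{proof}
Let $Y=\{u:u_o=0,\ (L_0u)_{V\setminus X}=0\}$ and $W=\{u_X:u\in Y\}$. The
isolated vertices give $|W|\ge p^{0.95n}$. For $u,u'\in Y$, the value
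$u'^\top L_0u$ depends on $u'$ only through $u'_X$. By symmetry it depends on
$u$ only through $u_X$. It therefore defines a bilinear form $B_0$ on $W$. Put
\[
B(z,z')=B_0(z,z')+z'^\top L_1z.
\]
Since $L_1$ is supported on $X$, every $z\in Z$ lies in $W$ and satisfies
$B(z,\cdot)=0$. By orthogonality of characters,
\[
|Z|\le\bigl|\{z\in W:B(z,\cdot)=0\}\bigr|
=\frac1{|W|}\sum_{z,z'\in W}\zeta^{B(z,z')}.
\]

Let $\sep(z,z')$ be the number of pairs $\{v,v'\}\subseteq X$ for which
$t=(z_v-z_{v'})(z'_v-z'_{v'})$ is non-zero. Each such pair contributes a factor
$1-\theta+\theta\widehat\nu(t)$ to $\E\zeta^{z'^\top L_1z}$, and the other pairs
contribute $1$. We have
\[
|1-\theta+\theta\widehat\nu(t)|^2
\le1-2\theta(1-\theta)\bigl(1-\operatorname{Re}\widehat\nu(t)\bigr)
\le e^{-\theta\beta}.
\]
Consequently
\begin{equation}
\label{eq:moment}
\E|Z|\le\frac1{|W|}\sum_{z,z'\in W}e^{-\theta\beta\,\sep(z,z')/2}.
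\end{equation}

Let $a(z)$ be $n$ minus the size of a largest level set of $z$. We claim that
\begin{equation}
\label{eq:sep}
\sep(z,z')\ge a(z)a(z')/27 .
\end{equation}
The level sets of $z$ can be grouped into two parts, each with at least
$a(z)/3$ vertices. Indeed, if a largest level set has at least $n/3$ vertices,
take it as one part. Otherwise collect level sets until their union first has
at least $n/3$ vertices; it then has fewer than $2n/3$. Group the level sets of
$z'$ likewise. Let $n_{11},n_{12},n_{21},n_{22}$ be the sizes of the four
intersections, with the parts numbered so that $n_{11}$ is largest. Then
\[
\frac{a(z)a(z')}9\le(n_{21}+n_{22})(n_{12}+n_{22})
\le n_{12}n_{21}+3n_{11}n_{22}\le3\,\sep(z,z'),
\]
which proves \eqref{eq:sep}.

Subtracting a most frequent value from $z$ leaves a vector with $a(z)$ non-zero
entries. This vector determines $z$, because $z_o=0$. So at most
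$\binom na(p-1)^a$ vectors in $W$ have $a(z)=a$. The binary entropy of $0.1$ is
less than $0.47$, and $p-1\le(p/2)^2$. Hence the number of $z$ with
$a(z)\le n/10$ is at most
\[
2^{0.47n}(p-1)^{0.1n}\le p^{0.47n}.
\]
The pairs with $a(z),a(z')\le n/10$ thus contribute at most
$p^{0.94n}/|W|\le1$ to \eqref{eq:moment}.

If $a(z')>n/10$, then by \eqref{eq:sep} the summand is at most
$e^{-\theta\beta n\,a(z)/540}=(2np)^{-a(z)}$. These pairs contribute at most
$\sum_{a\ge0}(np)^a(2np)^{-a}=2$. The pairs with $a(z)>n/10$ contribute at most
$2$ as well.
\end{proof}

\section{Hardness of Solving Random Laplacian Systems Over $\Z_p$}
\label{sec:hardness}

\subsection{Reduction From General Linear Systems}

\thmMain*

\begin{proof}
By Lemma~\ref{lem:normal} we may assume that $A$ is reduced, with
$M=O(N\log p)$ rows and columns. Choose $\ell=O(\log(M/\alpha))$ with
$M(2\ell+1)^22^{-\ell}\le\alpha/4$. We describe one trial, and show that it
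solves a solvable system with probability at least $\alpha^2/20$.

\paragraph{Construction of the Network.}
Take the forms $\Phi_q$ of Lemma~\ref{lem:ft}. Replace each of them by the left
sides of the constraints in Lemma~\ref{lem:translate}, using separate new
variables for each $q$. Let $X$ contain one vertex for each variable, including
$o$. For each constraint, attach $\kappa=\lceil4k/\gamma\rceil$ copies of $H$
to its $k$ variables.

Add isolated vertices to $X$ until they make up at least $95\%$ of $X$ and the
number $\theta$ in Lemma~\ref{lem:kernel} is at most $1/2$. Then
\[
n=|X|=O\bigl(k^2M\ell^2+\beta^{-1}\log(p/\beta)\bigr).
\]
Join each pair in $X$ with probability $\theta$. Give each new edge an
independently chosen member of $\cD$, according to the mixture $\nu$ in the
definition of spread. The graph is simple, because the terminals of each copy
are distinct and non-adjacent in $H$.

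Abandon the trial if there are more than $\theta n^2$ new edges. By the
Chernoff bound, this has probability at most
$e^{-\theta n^2/6}\le e^{-n}\le2^{-\ell}\le\alpha/4$. Otherwise we have a
$\cD$-network of size at most
\begin{equation}
\label{eq:size}
m=O\bigl(k^2|H|\gamma^{-1}M\ell^2+\beta^{-1}n\log(np)\bigr)=\Otil(RN).
\end{equation}
Now sample all its weights, and let $L$ be the Laplacian.

\paragraph{Construction of the Right-Hand Side.}
Call a constraint \emph{good} if at least one of its copies is active and none
is faulty. The probability that it is not good is at most
\[
(1-\gamma)^\kappa+\frac{\kappa\gamma}{10^5k^2}
\le e^{-4k}+\frac{5k}{10^5k^2}\le\frac1{5000k},
\]
since $k\ge3$. Let $F$ be the set of $q$ for which some constraint of $\Phi_q$
is not good. Each $q$ lies in $F$ with probability at most $1/500$. These
events are independent, because they depend on disjoint sets of edges. Abandon
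the trial if $F$ is not benign, which has probability at most $\alpha/4$.

Compute $\rho$ from $F$ and $b$ by Lemma~\ref{lem:ft}. This determines the
right side $a$ of every constraint. Define $c$ on the interior of each copy as
in Lemma~\ref{lem:gadget}. Choose the entries of $c$ on $X\setminus\{o\}$
independently and uniformly from $\Z_p$. Choose $c_o$ so that all entries of
$c$ sum to zero.

\paragraph{Every Solution Decodes Correctly.}
Suppose $Lu=c$. After subtracting a constant vector, we may assume $u_o=0$.
Each good constraint has an active copy, so $u$ satisfies it by
Lemma~\ref{lem:gadget}. Hence $\Phi_q=\rho_q$ for all $q\notin F$. By
Item~\ref{itm:sound} of Lemma~\ref{lem:ft}, $\Dec$ returns a solution of $Ax=b$.

\paragraph{A Solution Exists Often Enough.}
Suppose $Ax=b$ is solvable, and take the assignment in Item~\ref{itm:complete}
of Lemma~\ref{lem:ft}. For $q\notin F$, extend it to a solution of the
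constraints of $\Phi_q$. All copies attached to these constraints are idle or
active. For $q\in F$, extend it by zero. Then all variables and all right sides
of the constraints of $\Phi_q$ are zero. In both cases Lemma~\ref{lem:gadget}
extends the assignment to the interior of every copy. We obtain a vector $u^0$
with $u^0_o=0$ such that $Lu^0$ agrees with $c$ outside $X$. It does not depend
on the entries of $c$ in $X$.

The vector $c-Lu^0$ is supported on $X$, has sum zero, and is uniform on
$X\setminus\{o\}$. The kernel of $L$ is spanned by the all-ones vector and the
kernel vectors that vanish at $o$. So $Lu=c$ is solvable exactly when
$(c-Lu^0)_X$ is orthogonal to the space $Z$ of Lemma~\ref{lem:kernel}. Given
the network and its weights, this has probability $1/|Z|$. Applying that lemma
for each fixed choice of the gadget weights gives $\E|Z|\le5$.

\paragraph{Calling the Solver.}
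Draw a uniform vector $r$ and call the solver on the right-hand side $c+Lr$.
Subtract $r$ from its answer, decode as above, and check the result against
$Ax=b$. If $Lu=c$ is solvable, then $c+Lr$ is uniform in the image of $L$, as
the solver expects.

Let $\sigma\in[0,1]$ be the solver's success probability on such a right-hand
side, given the network and its weights. Set $\sigma=0$ if the trial is
abandoned. Given the network, the weights have exactly their prescribed
distribution. Hence $\E\sigma\ge\alpha-\alpha/4-\alpha/4=\alpha/2$. By the
Cauchy--Schwarz inequality, the trial succeeds with probability at least
\[
\E\frac{\sigma}{|Z|}\ge\frac{(\E\sigma)^2}{\E[\sigma|Z|]}
\ge\frac{\alpha^2}{20}.
\]
So $O(\alpha^{-2})$ independent trials suffice. Every output has been checked.

\paragraph{Running Time.}
The random edges can be generated in time nearly linear in $n+\theta n^2$, by
sampling the gaps between consecutive chosen pairs. There are
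$O(k^2M\ell^2/\gamma)$ copies of $H$, and Gaussian elimination classifies each
in time $O(|H|^3)$. The other steps take time $O(m)$. The space $Z$ and the
vector $u^0$ are never computed. Since $k\le|H|$, a trial takes time
$\Otil(RN)$ in addition to one call.
\end{proof}

\subsection{Two-Valued Weights}

\thmTwo*

\begin{proof}
Let the support be $\{a,a'\}$ with $a\ne0$. Let $H$ be a star whose $p$ leaves
are the terminals, and let $\lambda=(1,\dots,1)$. If $j$ edges have weight
$a'$, then
\[
L_{I,I}=(p-j)a+ja'=j(a'-a).
\]
This vanishes only for $j\in\{0,p\}$, that is, when all weights are equal. In
that case $C$ is spanned by the vector of weights. So the gadget is active if
all weights are equal and non-zero, and it is idle otherwise. We may take
$\gamma=\mu(a)^p$, and the model has spread
$\beta=\frac12\mu(a)(1-\cos(2\pi/p))$. Theorem~\ref{thm:main} applies. For
constant $\alpha$ we have $n=O(N\log^2N)$, so \eqref{eq:size} gives
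$m=O(N\log^3N)$.

Changing $\mu$ by $\varepsilon$ in statistical distance changes the probability
of each state of $H$ by at most $p\varepsilon$. It changes each
$\widehat\mu(t)$ by at most $2\varepsilon$. For small enough $\varepsilon$,
Theorem~\ref{thm:main} therefore applies with $\gamma/2$ and $\beta/2$.
\end{proof}

\subsection{Almost Uniform Weights}

With identically distributed weights, a star on three leaves imposes all
permutations of a constraint equally often. We break this symmetry by
subdividing one edge.

\thmAlmost*

\begin{proof}
The gadget has three terminals and two interior vertices $v,v'$. Edges of
weights $w_1,w_2$ join $v$ to the first two terminals. An edge of weight $w_3$
joins $v$ to $v'$, and one of weight $w_4$ joins $v'$ to the third terminal.
Let $\lambda=(1,1,-2)$. We have
\[
\det L_{I,I}=(w_1+w_2)(w_3+w_4)+w_3w_4 .
\]
For weights in $\{1,-4\}$ its values are as follows.
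\[
\begin{array}{c|rrr}
 & w_3=w_4=1 & w_3\ne w_4 & w_3=w_4=-4\\ \hline
w_1=w_2=1 & 5 & -10 & 0\\
w_1\ne w_2 & -5 & 5 & 40\\
w_1=w_2=-4 & -15 & 20 & 80
\end{array}
\]
The hypothesis forces $p>5$, so the only singular choice is $(1,1,-4,-4)$. For
this choice, $L_{I,I}=\left(\begin{smallmatrix}-2&4\\4&-8\end{smallmatrix}\right)$
has kernel spanned by $(2,1)^\top$, and $L_{T,I}(2,1)^\top=-2\lambda$. Hence
the gadget is active with probability at least $\gamma=(\delta/2)^4$.

To bound the fault probability, condition on the set $J$ of edges whose weights
come from the component $U$ of $\mu_\delta$, and on the other weights. If $J$
is empty, the gadget is not faulty. Otherwise $\det L_{I,I}$ is a polynomial of
degree at most two in the weights on $J$. It is non-zero, because these weights
have at least two settings in $\{1,-4\}$ and at most one is singular. By the
Schwartz--Zippel lemma, it vanishes with probability at most
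\[
\frac2{p-1}\le\frac4p\le10^{-6}\gamma,
\]
where we used $\delta^4p\ge10^8$. When it does not vanish, the gadget is idle.

Finally, $\widehat U(t)=-1/(p-1)$ for $t\ne0$, so
$\operatorname{Re}\widehat{\mu_\delta}(t)\le\delta\le1/2$. Apply
Theorem~\ref{thm:main} with $k=3$ and $\beta=1/2$.
\end{proof}

\subsection{Smoothed Weights}

\thmSmooth*

\begin{proof}
In both models, the uniform mixture of the members is uniform on $\Z_p^*$ or on
$\Z_p$. So both have spread $1$. Let $H$ be a star on three terminals whose
edges have parameters $a=1,1,-2$, and let $\lambda=(1,1,-2)$. The gadget is
active if its weights equal these parameters. It is idle if its weights have a
non-zero sum.

In the first model, no weight is resampled with probability $\gamma=\delta^3$.
If some weight is resampled, the sum is zero with probability at most
$1/(p-1)$. The fault probability is thus at most $(1-\delta^3)/(p-1)$. The
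hypothesis on $\delta$ says exactly that this is at most $10^{-6}\gamma$.

In the second model, the sum of the weights is the sum of three offsets in
$\{0,\dots,K-1\}$. Since $3(K-1)<p$, it vanishes only if all offsets are zero.
So the gadget is active with probability $\gamma=K^{-3}$ and is never faulty.

In both cases Theorem~\ref{thm:main} applies with $k=3$.
\end{proof}

\section{Uniform Weights Over Larger Fields}
\label{sec:uniform}

Uniform weights have a symmetry under all permutations of $\Z_p$, applied to
the values at the vertices. Every permutation of $\Z_3$ is affine, so for $p=3$
this symmetry is compatible with a linear constraint on three terminals. For
$p\ge5$ it is not.

\thmBarrier*

\begin{proof}
For $z\in\Z_p^T$, define
\[
\Psi(z)=\E\sum_{y\in\ker L_{I,I}}\zeta^{z^\top L_{T,I}y}
=\E\bigl[\,|\ker L_{I,I}|\cdot\mathbf 1\{z\perp C\}\bigr].
\]
Suppose that the gadget is sometimes active and never faulty. Then
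$\Psi(z)=\Psi(0)$ if and only if $\lambda^\top z=0$.

Express the condition $L_{I,I}y=0$ as a character sum. Since the weights are
independent,
\[
\Psi(z)=p^{-|I|}\sum_{x:\,x_T=z}\ \sum_{y:\,y_T=0}\
\prod_{\{v,v'\}\in E(H)}\widehat\mu\bigl((x_v-x_{v'})(y_v-y_{v'})\bigr),
\]
where $x$ and $y$ now range over vectors on all vertices of $H$. The value
$\widehat\mu(t)$ depends only on whether $t=0$. Applying a permutation $\pi$ of
$\Z_p$ to every entry of $x$ therefore leaves each product unchanged. So
$\Psi(\pi(z))=\Psi(z)$, and the hyperplane $\lambda^\top z=0$ is preserved by
every such $\pi$.

Since $p$ is odd, the three pairwise sums of $\lambda_1,\lambda_2,\lambda_3$
are not all zero. Say $\lambda_1+\lambda_2\ne0$. The vector
$z=(\lambda_2,-\lambda_1,0,\dots,0)$ lies in the hyperplane, and the values
$\lambda_2$, $-\lambda_1$ and $0$ are distinct. As $p\ge5$, some permutation
$\pi$ fixes $0$ and $-\lambda_1$ and moves $\lambda_2$. Then
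$\lambda^\top\pi(z)=\lambda_1(\pi(\lambda_2)-\lambda_2)\ne0$, a contradiction.
\end{proof}

\end{document}
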